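# Exact Reasoning Shortcut Awareness from Tractable Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neurosymbolic (NeSy) predictor can reach the right labels through the wrong concepts. Van Krieken et al. (2025a) proved that predictors with independent concepts can rarely express uncertainty over these *reasoning shortcuts* (RSs). Independence is what keeps inference cheap, and detecting RSs is NP-hard in general, so awareness appears to conflict with tractability. We remove this conflict for disentangled predictors on data with full support. For Boolean concepts, $O(k^2)$ calls to any exact inference routine determine all RSs of a program with $k$ concepts, even if there are exponentially many. For categorical concepts, we compute all RSs from a compiled structured circuit, in polynomial time for bounded domains and in quasipolynomial time in general. Any accurate independent model then yields a provably RS-aware predictor with unchanged training and label inference. Probabilistic circuits, including ensembles, can need exponential size even to approximate this predictor.

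## 1 Introduction

Probabilistic NeSy predictors pass the output of a neural network to a symbolic program and learn from the program's labels alone (Manhaeve et al., 2018; Xu et al., 2018). Labels often fail to determine what the intermediate concepts mean. The unintended meanings that fit the data are called reasoning shortcuts (Marconato et al., 2023). An *RS-aware* predictor spreads its belief over the meanings that the data cannot separate (Marconato et al., 2024).

Van Krieken et al. (2025a) showed that independent models are RS-aware only in very restricted cases, and asked which architectures should replace them. Their experiments show that expressiveness is not the whole answer. The models that recover the concepts on a task without RSs are overconfident on a task with one, and the loss that repairs this discards correct information on the first task. A predictor has to know *which* shortcuts exist, and there can be far too many to list.

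**Example 1.** In *Parity-check MNIST*, the input consists of images of $\ell$ address bits $a$ and $n=2^{\ell+1}$ data bits $z$. Each image has its own classifier. For a fixed binary matrix $M$ with $2^\ell$ rows, the label is $(a,(Mz)_a)$, computed modulo 2. A model may invert any set of data bits whose indicator vector lies in $\ker M$ and still predict every label. At least $2^{n/2}$ readings of the images therefore fit the data. XOR MNIST is the analogous task with two bits and one check.

We show that the machinery used for inference already suffices to find all such readings.

**Contributions.** We work with disentangled predictors and full support. We **C1)** prove that a single accurate independent model, followed by one random remapping, is RS-aware, with an error bound linear in its label error (Section 3). Our main result is **C2)** that this remapping, and with it the set of all RSs, can be computed efficiently (Section 4). An inference oracle suffices for Boolean concepts, and a compiled program suffices for categorical ones. Finally, we **C3)** prove that probabilistic circuits need exponential size for the same task, and give hardness results that delimit C2 (Section 5).

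## 2 Background: NeSy predictors, shortcuts and circuits

**NeSy predictors.** Concepts are vectors $c\in\mathcal C=D_1\times\dots\times D_k$ with $|D_i|\le d$. A program $\beta:\mathcal C\to\mathcal Y$ turns a concept distribution into a label distribution,
$$p_\theta(y\mid x)=\sum_{c:\,\beta(c)=y}p_\theta(c\mid x). \tag{1}$$

**Problem setup.** We use four assumptions. The first two are standard (Marconato et al., 2023). All four describe the independent model in the XOR and Traffic Lights tasks of van Krieken et al. (2025a).

- **A1.** The input $x$ determines the ground-truth concepts $c^*$.
- **A2.** The label is $\beta(c^*)$.
- **A3 (disentanglement).** The input has parts $x_1,\dots,x_k$ that are independent given $c^*$, and the law of $x_i$ depends only on $c_i^*$. The model is $p^\perp_\theta(c\mid x)=\prod_i p^i_\theta(c_i\mid x_i)$.
- **A4 (full support).** The law $p^*$ of $c^*$ is positive on $\mathcal C$.

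To allow weight sharing, we partition the positions into sets of *tied* positions. Tied positions have the same domain, the same law of $x_i$ given $c^*_i$, and the same network. We write $r$ for the size of the largest set, so $r=1$ means no sharing.

**Reasoning shortcuts.** A *componentwise map* has the form $\alpha(c)=(\alpha_1(c_1),\dots,\alpha_k(c_k))$ for arbitrary functions $\alpha_i:D_i\to D_i$. It *preserves* $\beta$ if $\beta\circ\alpha=\beta$. Given a set $\mathcal A$ of such maps, its non-identity members are the RSs, and $\{\alpha(c^*):\alpha\in\mathcal A\}$ is the *confusion set* of $c^*$. Following van Krieken et al. (2025a), a predictor is (weakly) RS-aware if it equals a mixture $\sum_{\alpha\in\mathcal A}\pi_\alpha\mathbf 1[c=\alpha(c^*)]$ with all weights positive.

**Compiled programs.** A *vtree* is a binary tree whose leaves are the variables. A *structured circuit* has three kinds of gates: tables for functions of one variable, weighted sums, and binary products. For each product, some vtree node has the variables of one factor in its left subtree and those of the other in its right subtree. All numbers are rational, and size means encoding length, including the domains.

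A *compiled program* is a structured circuit for $\mathbf 1[\beta(c)=y]$, where $y$ may consist of several variables. This covers ordered binary decision diagrams (OBDDs), sentential decision diagrams (Darwiche, 2011) and structured d-DNNFs (Pipatsrisawat and Darwiche, 2008), which are standard ways to evaluate (1).

**Finding and representing shortcuts.** Ensembles (Marconato et al., 2024) and diffusion models (van Krieken et al., 2025b) encourage awareness through their training objectives. Bortolotti et al. (2024) count RSs with model counters. For general constraints, Takemura et al. (2026) prove that shortcut-freeness is coNP-complete and that counting shortcuts is #P-complete. Xu (2026) studies componentwise value symmetries and proves that detecting them is hard for general circuits. Xu also identifies them, for Boolean concepts, with the orthogonal complement of the Fourier support.

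The idea of averaging one model over a symmetry group is due to Zhapa-Camacho and Hoehndorf (2026). They sum over a supplied group, and suggest obtaining it from a graph encoding of the theory. Symmetries of an encoding can miss symmetries of the encoded function (Cohen et al., 2006). We compute the whole group, and prove that the resulting predictor accounts for every RS.

## 3 Can one independent model be made RS-aware?

RSs need not be invertible, so they need not form a group. We first isolate the source of non-invertibility. All proofs are in Appendix A.

**Definition 2.** Write $u\sim_i v$ if replacing $c_i=u$ by $c_i=v$ never changes $\beta(c)$. Values $u,v\in D_i$ are *interchangeable* if $u\sim_j v$ for every position $j$ tied to $i$, including $i$. Write $[u]$ for the resulting class of $u$, and $[c]$ for the vector of classes. The label depends only on $[c]$.

- The set $\mathcal A$ of *remappings* consists of the componentwise maps that preserve $\beta$ and satisfy $[\alpha_i(v)]=[\alpha_j(v)]$ for all tied $i,j$ and all $v$.
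- The *shortcut group* $G$ consists of the tuples $g=(g_1,\dots,g_k)$ of permutations of classes that are equal on tied positions and satisfy $\beta(g[c])=\beta([c])$ for all $c$.

We impose ties only up to classes because a shared network may choose between interchangeable values according to the style of each image.

**Proposition 3.** *A componentwise map $\alpha$ lies in $\mathcal A$ if and only if some $g\in G$ satisfies $[\alpha(c)]=g[c]$ for all $c$.*

The classes and generators of $G$ thus describe all RSs. They also give a natural way to weight them.

**Definition 4.** Draw $g$ uniformly from $G$, and then draw each $\alpha_i(v)$ independently and uniformly from the class $g_i[v]$. Let $\pi$ be the law of $\alpha$.

- The *canonical mixture* $p_{\mathcal A}(\cdot\mid x)$ is the law of $\alpha(c^*)$.
- The *symmetrised predictor* $\bar p_\theta(\cdot\mid x)$ is the law of $\alpha(c')$, where $c'\sim p^\perp_\theta(\cdot\mid x)$ is independent of $\alpha$.

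By Proposition 3, the support of $\pi$ is exactly $\mathcal A$, so $p_{\mathcal A}$ is RS-aware. If no distinct values are interchangeable, $p_{\mathcal A}$ is uniform on each confusion set. If $p^*$ is also uniform, then $p_{\mathcal A}$ is perfectly calibrated.

The canonical mixture refers to the unknown $c^*$, whereas the symmetrised predictor uses only the trained model. To compare them, let
$$\varepsilon=\mathbb E\big[1-p_\theta^\perp(\beta(c^*)\mid x)\big].$$
This is at most the expected negative log-likelihood, and it can be estimated from labels. Let $\Delta$ be the smallest positive value of $\Pr[\beta(\alpha(c^*))\ne\beta(c^*)]$ over all componentwise maps $\alpha$, with $\Delta=1$ if there is none.

**Theorem 5.** *Under A1–A4, for every $\theta$, the predictors $\bar p_\theta$ and $p_\theta^\perp$ have the same label distribution at every input, and*
$$\mathbb E_x\,\mathrm{TV}\big(\bar p_\theta(\cdot\mid x),\,p_{\mathcal A}(\cdot\mid x)\big)\le \frac{4r\varepsilon}{\Delta},$$
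*where $\mathrm{TV}$ is total variation distance. In particular, every independent model with zero loss gives exactly the canonical mixture, whichever RS it has learned.*

The constant $\Delta$ can be exponentially small if the program makes a distinction only on rare inputs. For parity, multi-digit addition and any other program $\sum_i f_i(c_i)$ over an abelian group, uniform $p^*$ gives $\Delta\ge 1/d$ for every $k$. Indeed, the label difference $\sum_i\big(f_i(\alpha_i(c_i))-f_i(c_i)\big)$ is either constant or has a non-constant summand. In the second case it is nonzero with probability at least $1/d$.

**Example 6.** For XOR MNIST, $G$ consists of the identity and the flip of both bits. On images of $0$ and $1$, the canonical mixture gives probability $1/2$ to each of $(0,1)$ and $(1,0)$. For Traffic Lights MNIST, where $\beta=\neg c_1\vee\neg c_2$, the group and the classes are trivial, so the prediction is confident and correct. One method therefore has the desired behaviour on both tasks.

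If one network sees all concepts together, we regard them as a single categorical concept. The canonical mixture is then uniform over the concepts consistent with the label, which is the target of the uniform-KL loss used by van Krieken et al. (2025a).

Theorem 5 agrees with their impossibility theorem, because the shared draw of $g$ makes the concepts dependent. That draw depends on neither $x$ nor $\theta$, and it cancels in (1). The remaining problem is to compute $G$.

## 4 Tractable programs reveal all their reasoning shortcuts

### 4.1 Boolean concepts need only an inference oracle

An *inference oracle* takes a rational vector $\mu\in[0,1]^k$ and returns the exact law of $\beta(c)$ for independent bits with $\Pr[c_i=1]=\mu_i$. This is the forward pass of an independent NeSy predictor.

**Theorem 7.** *For Boolean concepts, a randomised polynomial-time algorithm computes the classes and generators of $G$, with probability at least $1-\delta$, from at most $8k^2$ calls to an inference oracle. Each queried probability has $O(\log(2k/\delta))$ bits. No other access to the program is needed.*

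So, for Boolean concepts, **RS-awareness is tractable whenever exact inference under independence is tractable**, however that inference is implemented.

The algorithm maintains a space of candidate bit flips. When a candidate fails, it extracts one Fourier coefficient that explains the failure, and this halves the space. The extraction is the usual method of finding a monomial by setting variables to zero (Strozecki, 2013). For functions given as decision diagrams, flip symmetries can also be obtained from the stabiliser computation of Vinkhuijzen et al. (2023).

### 4.2 Categorical concepts need only a compiled program

With larger domains, $G$ is no longer a vector space.

**Example 8.** Let $\beta(c)=c_1c_2\cdots c_k$ in a finite group $\Gamma$, with no ties. The maps $c_i\mapsto t_{i-1}^{-1}c_it_i$ with $t_0=t_k=1$ preserve $\beta$. They form a copy of $\Gamma^{k-1}$, which can be non-abelian.

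**Theorem 9.** *Given a compiled program of size $s$, the classes and generators of $G$ can be computed deterministically*

1. *in time polynomial in $s$, for every fixed domain bound $d$;*
2. *in time $\exp((\log s)^{O(1)})$, with no bound on $d$.*

*The same holds if there is one structured circuit per label, each with its own vtree.*

A symmetry of the program need not permute the gates of its circuit. However, at each vtree node it must preserve the linear span of the functions obtained by fixing all variables outside that node. There may be exponentially many such functions, but their span has small dimension. We impose these linear conditions from the leaves upwards, and show that together they characterise $G$.

**Corollary 10.** *Given the output of Theorem 7 or 9, the following take polynomial time (in expectation, for sampling):*

1. *deciding whether an RS exists, and computing $|G|$;*
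2. *sampling from $\bar p_\theta(\cdot\mid x)$, using one forward pass;*
3. *computing any marginal or conditional probability of $p_{\mathcal A}(\cdot\mid x)$, given any member of the confusion set, such as a prediction of a zero-loss model.*

Item 3 gives an explicit RS-aware autoregressive model in every variable order.

## 5 Expressive architectures and the role of the assumptions

Could a standard tractable model represent the same uncertainty? By a *probabilistic circuit* (PC) we mean a circuit of nonnegative univariate functions, binary sums with nonnegative weights, and binary products, that computes a distribution. Summands have equal variable sets and factors have disjoint ones. No vtree is required. PCs include ensembles of independent models and semantic probabilistic layers (Ahmed et al., 2022).

**Theorem 11.** *There are Parity-check MNIST programs with $k$ concepts and polynomial-size OBDDs for which the following holds with $R=2^{k/3-O(\sqrt k)}$. For every input $x$ and every PC $q$ with $s$ gates,*
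$$\mathrm{TV}\big(q,\,p_{\mathcal A}(\cdot\mid x)\big)\ge 1-\sqrt{s/R}.$$
*Moreover, if the support of $q$ equals the confusion set, then $s\ge R$.*

The PC may depend arbitrarily on $x$, and the last statement covers every choice of positive mixture weights. Symmetrisation is thus exponentially more compact than these architectures.

The next result shows that neither the quasipolynomial bound nor A4 can simply be removed.

**Proposition 12.**

1. *With unbounded domains, computing generators of $G$ from a compiled program is at least as hard as graph isomorphism, already for $k=2$.*
2. *Drop A4, and require remappings to preserve $\beta$ only on the support of $p^*$. Then deciding whether a given confusion set has more than one element is NP-hard. This holds for Boolean concepts, with OBDDs for the program and the support, even if the support omits at most a fraction $2^{-k/2}$ of $\mathcal C$.*

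Partial support becomes tractable again if the concept prior is known and the model is required to match it.

**Corollary 13.** *Let $p^*$ have arbitrary support, with every value of every concept occurring. Suppose that $p^*$ and the program are given by structured circuits on a common vtree. Consider the componentwise maps that are equal on tied positions, preserve $\beta$ on the support, and send the distribution $p^*$ to itself. They form a group, and its generators can be computed within the bounds of Theorem 9.*

## 6 Conclusion

For disentangled predictors with full support, one can train under independence and still obtain the exact mixture over all RSs. The missing dependence is a single random symmetry, whose law can be computed efficiently from the inference machinery.

Our guarantee is conditional on a small label error, and we do not prove that gradient descent reaches it. The algorithm of Theorem 7 is simple, while the exponent in Theorem 9 grows with $d$ and we make no claim about its practical speed. We leave open the cases of categorical concepts with unstructured circuits and of networks whose inputs overlap.

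## Appendix A: Proofs

### A.1 Proof of Proposition 3

($\Leftarrow$) We have $\beta(\alpha(c))=\beta(g[c])=\beta(c)$. The tie condition follows from $g_i=g_j$.

($\Rightarrow$) Let $\alpha\in\mathcal A$ and suppose $[\alpha_i(u)]=[\alpha_i(v)]$. For every $j$ tied to $i$, the tie condition gives $\alpha_j(u)\sim_j\alpha_j(v)$. Hence, for all values $c_{-j}$ of the other concepts,
$$\beta(c_{-j},u)=\beta(\alpha(c)_{-j},\alpha_j(u))=\beta(\alpha(c)_{-j},\alpha_j(v))=\beta(c_{-j},v).$$
So $[u]=[v]$. It follows that $\alpha_i$ maps any complete set of class representatives to another such set.

Fix representatives of all classes other than $[v]$. Then

> $(\ast)$ $[\alpha_i(v)]$ is the unique class missed by the images of these representatives.

Thus $[\alpha_i(v)]$ depends only on $[v]$, and $g_i[v]:=[\alpha_i(v)]$ defines a permutation of the classes. The tuple $g$ respects ties and preserves $\beta$ because $\alpha$ does. ∎

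### A.2 Proof of Theorem 5

Every remapping preserves $\beta$, so the label distributions agree. Put $\eta=\varepsilon/\Delta$. We may assume $\eta<1/4$, since otherwise the bound is trivial.

**A random componentwise map.** Let $m_i(u\mid v)=\mathbb E[p^i_\theta(u\mid x_i)\mid c_i^*=v]$. Tied positions have the same $m_i$. Draw a componentwise map $\gamma$, independently of $c^*$, with independent entries $\gamma_i(v)\sim m_i(\cdot\mid v)$.

By A3, the pair $(c^*,\gamma(c^*))$ has the same law as $(c^*,c')$ with $c'\sim p_\theta^\perp(\cdot\mid x)$. So the expected label error of $\gamma$ is $\varepsilon$. By A4, a map that does not preserve $\beta$ has error at least $\Delta$. Therefore $\gamma$ preserves $\beta$ with probability at least $1-\eta$.

**Concentration on one table.** Let $\tau$ be the table whose $(i,v)$ entry is the $\sim_i$-class of $\gamma_i(v)$. Its entries are independent. Whether $\gamma$ preserves $\beta$ depends only on $\tau$, and we call $\tau$ *good* if it does. By $(\ast)$, applied without ties, two good tables cannot differ in exactly one entry.

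Let $\tau'$ be an independent copy of $\tau$. On the event $\tau\ne\tau'$, exchange the first entry at which the two tables differ. This is a probability-preserving involution of that event, and it changes the first table in exactly one entry. So the first table is bad either before or after the exchange. It follows that $\Pr[\tau\ne\tau']\le2\eta$.

The largest probability of a table is at least $\Pr[\tau=\tau']$. Hence some table $\tau^0$ has probability at least $1-2\eta$. This exceeds $\eta$, so $\tau^0$ is good. With $e_{i,v}=\Pr[\tau_{i,v}\ne\tau^0_{i,v}]$, independence gives
$$\sum_{i,v}e_{i,v}\le-\ln\prod_{i,v}(1-e_{i,v})\le-\ln(1-2\eta)\le4\eta<1.$$

**Restoring the ties.** Let $I_{i,v}$ be the intersection of the sets $\tau^0_{j,v}$ over all $j$ tied to $i$. Then
$$m_i(I_{i,v}\mid v)\ge1-\sum_{j\text{ tied to }i}e_{j,v}>0.$$
So $I_{i,v}$ is nonempty, and is therefore a class of interchangeable values. Choose $\alpha^0_i(v)\in I_{i,v}$. The map $\alpha^0$ has the good table $\tau^0$ and satisfies the tie condition, so it lies in $\mathcal A$. Let $g^0\in G$ be the element given by Proposition 3. A union bound yields
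$$\Pr\big[[c']\ne g^0[c^*]\big]\le\sum_{i,v}\ \sum_{j\text{ tied to }i}e_{j,v}\le4r\eta.$$

If $g$ is uniform on $G$, so is $gg^0$. Hence, whenever $[c']=g^0[c^*]$, the law of $\alpha(c')$ under $\alpha\sim\pi$ is $p_{\mathcal A}(\cdot\mid x)$. The total variation distance at $x$ is thus at most $\Pr[[c']\neq g^0[c^*]\mid x]$. Averaging over $x$ finishes the proof. ∎

### A.3 Proof of Theorem 7

For $z\in[-1,1]^k$, let $P(z)\in\mathbb R^{\mathcal Y}$ be the label distribution at $\mu_i=(1-z_i)/2$. It is a multilinear polynomial,
$$P(z)=\sum_{S\subseteq[k]}P_S\prod_{i\in S}z_i.$$
At $z_i=(-1)^{c_i}$ it equals the indicator vector of $\beta(c)$. For $a\in\mathbb F_2^k$, let $z^a$ be $z$ with the coordinates in $a$ negated, and write $a\cdot S=\sum_{i\in S}a_i\in\mathbb F_2$. Then
$$Q_a(z):=P(z)-P(z^a)=2\sum_{S:\,a\cdot S=1}P_S\prod_{i\in S}z_i. \tag{2}$$
A multilinear polynomial is determined by its values on $\{\pm1\}^k$. So the flip $c\mapsto c\oplus a$ preserves $\beta$ exactly when $Q_a=0$.

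Suppose for now that we can test whether $Q_a$ is zero, also after setting some of its variables to zero.

**The algorithm.** Testing the $k$ unit vectors gives the relations $\sim_i$, and hence the classes. Let $H$ be the space of flips that are constant on tied positions and vanish wherever $0$ and $1$ are interchangeable. Then $G=\{a\in H:Q_a=0\}$. Repeat the following steps.

1. If $Q_a=0$ for every vector $a$ of a basis of $H$, return that basis.
2. Otherwise take a basis vector $a$ with $Q_a\ne0$. For $i=1,\dots,k$, set $z_i=0$ permanently if the polynomial stays nonzero. Let $S$ be the set of remaining variables.
3. Replace $H$ by $\{b\in H:b\cdot S=0\}$.

**Correctness.** When step 2 keeps a variable, that variable divides every monomial still present. The final polynomial is therefore a nonzero multiple of $\prod_{i\in S}z_i$. By (2), $P_S\ne0$ and $a\cdot S=1$. The first fact implies $b\cdot S=0$ for all $b\in G$, so step 3 maintains $G\subseteq H$. The second implies that $\dim H$ decreases. On termination, $H=G$.

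**Cost.** Step 2 is reached at most $k$ times, so there are at most $2k^2+2k\le4k^2$ tests. For each test, draw the free variables uniformly from $\{1/J,2/J,\dots,1\}$, where $J=\lceil4k^3/\delta\rceil$, and evaluate (2) with two oracle calls. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $k$ vanishes with probability at most $k/J$. A union bound completes the proof. ∎

### A.4 Stabilising a subspace

The proof of Theorem 9 needs a group-theoretic tool. We use the following published facts. Groups are given by generating permutations of $n$ points.

- **F1** (Seress, 2003). Orders, stabiliser chains, normal closures and generating sets of size $O(n^2)$ are computable in polynomial time. A stabiliser chain allows uniform sampling. In a computable action, an orbit with $b$ elements and the stabiliser of one of them can be found in $\mathrm{poly}(n,b)$ operations.
- **F2** (Luks, 1987). A composition series $K_0\rhd K_1\rhd\dots\rhd1$ is computable in polynomial time, together with an action of each $K_i$ on $n^{O(1)}$ points with kernel $K_{i+1}$.
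- **F3** (Luks, 1982; Babai, 2016). The subgroup preserving a colouring of the points is computable in time $\exp((\log n)^{O(1)})$. The time is polynomial if the composition factors have bounded order.
- **F4** (Wielandt; see Isaacs, 2008). In a finite group, distinct non-abelian simple subnormal subgroups generate their direct product. The normal closure of a subnormal $p$-subgroup is a $p$-group.
- **F5** (Cameron, 1981; Maróti, 2002). A simple primitive group of degree $n$ either has order $n^{O(\log n)}$, or is an alternating group $A_m$, $m\ge7$, acting on the $j$-element subsets of an $m$-element set.

**Lemma 14.** *Let $H\le\mathrm{Sym}(\Omega)$, and let $\rho:H\to\mathrm{GL}_w(\mathbb Q)$ be a representation that preserves a given positive definite rational inner product. Let $L\subseteq\mathbb Q^w$ be a subspace. Let $N$ bound $n=|\Omega|$, $w$, the input length, and the time needed to compute $\rho(h)$ for any $h\in H$.*

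*Then generators of $\{h\in H:\rho(h)L=L\}$ can be computed deterministically in time $\exp((\log N)^{O(1)})$. The time is polynomial if the orbits of $H$ on $\Omega$ have at most $d$ points, for fixed $d$.*

We claim no novelty for this tool, and prove the form that we need. Luks and Miyazaki (2011) compute subspace stabilisers over finite fields for groups with restricted composition factors. The use of small conjugacy classes follows Beals and Babai (1993), and projection matrices are used in a similar way by Bardet et al. (2019).

*Proof.* We construct a small $H$-invariant set that spans $\mathbb Q^w$, and then apply F3.

**Step 1: halving an invariant subspace.** Let $K\le H$ preserve a subspace $U\subseteq\mathbb C^w$, and suppose it does not act on $U$ by scalars. We find a nonzero subspace $U'\subseteq U$ with $\dim U'\le\frac12\dim U$ whose $K$-orbit has at most $B$ members. Here $B=d\cdot d!$ for bounded orbits, and $B=N^{O(\log N)}$ in general.

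Let $Z\lhd K$ consist of the elements that act on $U$ as scalars, and let $\bar K=K/Z$. Membership in $Z$ is a matrix test. Every element is a product of powers of itself that have prime-power order. So every $h\notin Z$ has a power outside $Z$ whose order is a prime power $q$. That power has a cycle of length $q$, so $q\le n$, and $q\le d$ for bounded orbits.

We use the following observation.

> $(\dagger)$ Given $h\notin Z$ whose image has at most $b$ conjugates in $\bar K$, we can find $U'$ with an orbit of size at most $bq$.

To see this, replace $h$ by a power as above, which does not increase the number of conjugates. It has between $2$ and $q$ eigenspaces on $U$. Let $U'$ be a smallest one. Every translate of $U'$ is an eigenspace of a conjugate of $h$, and elements that agree modulo $Z$ have the same eigenspaces.

*Bounded orbits.* Let $K^{(i)}$ be the pointwise stabiliser of the first $i$ orbits of $K$ on $\Omega$. These subgroups are normal in $K$, and successive indices are at most $d!$. Take the last $K^{(i)}$ not contained in $Z$. Its image in $\bar K$ is normal and has at most $d!$ elements. Apply $(\dagger)$ to one of its generators outside $Z$.

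*General orbits.* Use F2, and take the last term $K_i$ not contained in $Z$. Then $K_i\cap Z=K_{i+1}$. So the image $S$ of $K_i$ in $\bar K$ is simple and subnormal, and we have a faithful action of $S$. There are two cases.

*(a) $S$ is non-abelian.* By F4, $S$ has at most $\log_2|K|\le n^2$ conjugates, and they intersect trivially. An element of $S$ with $b$ images under $\mathrm{Aut}(S)$ therefore has at most $n^2b$ conjugates in $\bar K$.

Pass to a nontrivial orbit of $S$ and then to maximal blocks. This gives a faithful primitive action of degree $n'=n^{O(1)}$. Let $P$ be the last nontrivial group in a chain of pointwise stabilisers for this action, so $|P|\le n'$.

If $|S|=n^{O(\log n)}$, every element of $P$ has $n^{O(\log n)}$ conjugates in $\bar K$. Otherwise F5 gives $S=A_m$ acting on subsets, with $m\le n'$. Then $P$ consists of the even permutations that preserve each cell of some partition of the $m$ letters. As $P$ is nontrivial, it contains a 3-cycle or a double transposition. That element has at most $m^4$ images under $\mathrm{Aut}(A_m)=S_m$.

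In either case, enumerate the $\bar K$-classes of the non-identity elements of $P$ in parallel, using lifts to $K_i$. Stop when one class is complete, and apply $(\dagger)$.

*(b) $S$ has prime order $p$.* Take $h\in K_i\setminus Z$, and let $Y$ be its normal closure in $K$. By F4, its image $\bar Y$ is a $p$-group. While some generator $y$ of $Y$ has $[h,y]\notin Z$, replace $h$ by $[h,y]$. Each replacement moves one term down the lower central series of $\bar Y$. After at most $\log_2|K|$ replacements, the image of $h$ is a non-identity element of the centre of $\bar Y$. Let $E\lhd K$ be the preimage of that centre.

If $h$ has at most $w^2$ conjugates modulo $Z$, apply $(\dagger)$. Otherwise, list $w^2+1$ conjugates that are distinct modulo $Z$. Their restrictions to $U$ are unitary. They cannot be pairwise orthogonal for the trace inner product, because $\dim\mathrm{End}(U)\le w^2$. So two of them give an element $z=h_1^{-1}h_2\in E\setminus Z$ with nonzero trace on $U$.

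Since $E/Z$ is abelian, for each $e\in E$ the element $eze^{-1}$ acts on $U$ as a scalar multiple of $z$. Comparing traces shows that the scalar is $1$. As $E$ contains all $K$-conjugates of $z$, these conjugates commute on $U$. This remains true after replacing $z$ by a power outside $Z$ of prime-power order.

The joint eigenspaces of the conjugates decompose $U$ into between $2$ and $w$ parts, which $K$ permutes. Let $U'$ be a smallest part. To compute the parts, close the linear span of $\rho(z)|_U$ under conjugation by the generators of $K$. This yields at most $w^2$ conjugates that span all the others, and we refine $U$ successively by their eigenspaces.

**Step 2: a subgroup of small index with a fixed vector.** Let $U_0\ne0$ be a rational $H$-invariant subspace. Start with $K=H$ and $U=U_0\otimes\mathbb C$. While $K$ does not act on $U$ by scalars, replace $U$ by the subspace $U'$ from Step 1, and replace $K$ by the stabiliser of $U'$ using F1. There are at most $\log_2w$ rounds.

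At the end, $K$ acts on $U$ through a cyclic group of scalars, say of order $m$. Some rational $w\times w$ matrix then has a primitive $m$-th root of unity as an eigenvalue. So Euler's function satisfies $\sqrt{m/2}\le\varphi(m)\le w$. The stabiliser $K'$ in $K$ of a nonzero vector of $U$ therefore has
$$[H:K']\le 2w^2B^{\log_2w}.$$
Being fixed by $K'$ and lying in $U_0\otimes\mathbb C$ are rational linear conditions. Hence $K'$ also fixes a nonzero rational vector of $U_0$.

All this arithmetic is exact in $\mathbb Q(e^{2\pi i/J})$, where $J$ is the least common multiple of the prime powers used, one per round. Thus $J\le n^{\log_2w}$, and $J\le d!$ for bounded orbits. Each current subspace is defined by the equations of $U_0$ and at most $w^2\log_2w$ equations $\rho(h)u=\lambda u$ with $\lambda^J=1$. Recomputing its basis from these equations keeps the cost of each linear-algebra operation polynomial in $N$, $J$ and the description of $U_0$.

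**Step 3: reduction to a colouring.** Start with $X=\emptyset$. While $X$ does not span $\mathbb Q^w$, apply Step 2 to $U_0=X^\perp$. From the generators of $K'$, compute a basis of its fixed space in $\mathbb Q^w$. This fixed space meets $X^\perp$ nontrivially, so some basis vector lies outside the span of $X$. Add the $H$-orbit of that vector to $X$.

Each added vector has bit length polynomial in $N$, independently of earlier rounds. After at most $w$ rounds, $X$ is an invariant spanning set with
$$|X|\le2w^3B^{\log_2w}.$$
This is polynomial for bounded orbits, and $\exp(O(\log^3N))$ in general.

Let $\Pi$ be the orthogonal projection onto $L$. Colour each pair $(u,u')\in X^2$ by $\langle u,\Pi u'\rangle$, and give $\Omega$ one further colour. Because $X$ spans, $h$ preserves the colouring exactly when $\rho(h)^{-1}\Pi\rho(h)=\Pi$, that is, when $\rho(h)L=L$.

Apply F3 to the action of $H$ on $\Omega\sqcup X^2$. For bounded orbits, the normal series in Step 1 shows that all composition factors have order at most $d!$. ∎

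### A.5 Proof of Theorem 9

We prove a more general statement. Suppose a structured circuit computes a nonnegative function $T$, and $H_0$ is a given group of componentwise permutations. We compute the subgroup of $H_0$ that fixes $T$. The time is quasipolynomial, and it is polynomial if the orbits of $H_0$ on variable–value pairs have bounded size. We may assume $T\ne0$.

**A normal form.** For a vtree node $t$, let $V_t$ be the space of rational-valued functions of the variables below $t$, with the standard inner product. If $t$ has children $t_0,t_1$, then $V_t=V_{t_0}\otimes V_{t_1}$.

Let $F_t$ be the matrix whose columns $f_{t,a}\in V_t$ are the constant function $1$ and the gates whose variables all lie below $t$. It has at most $s+1$ columns, and we write it out only at leaves. At an internal node, we can compute a rational matrix $A_t$ with
$$F_t=(F_{t_0}\otimes F_{t_1})A_t.$$
Indeed, a gate whose variables lie below one child has the form $f\otimes1$ or $1\otimes f$. A product gate that involves both children must split at $t$. Sum gates follow by induction.

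For any componentwise permutation $h$, we therefore have
$$F_t^\top hF_t=A_t^\top\big(F_{t_0}^\top hF_{t_0}\otimes F_{t_1}^\top hF_{t_1}\big)A_t. \tag{3}$$
So these small matrices can be computed from the leaves upwards.

**The invariant spaces.** Let $L_t\subseteq V_t$ be spanned by the restrictions $T(\cdot,z)$, where $z$ assigns all variables outside $t$. These are the minimal subspaces of the hierarchical tensor format (Grasedyck, 2010). They have three properties.

1. If $h$ fixes $T$, it permutes the restrictions, so $hL_t=L_t$.
2. We have $L_t\subseteq L_{t_0}\otimes L_{t_1}$. Indeed, a restriction viewed as a matrix has its columns in $L_{t_0}$ and its rows in $L_{t_1}$.
3. At the root, $L_t=\mathbb QT$.

To compute $L_t$, write $T=\sum_a f_{t,a}\otimes o_{t,a}$, where $o_{t,a}$ is a function of the variables outside $t$. At the root, $o_{t,a}$ is the scalar indicating whether $a$ is the output gate. For a left child, take
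$$o_{t_0,b}=\sum_{a,b'}A_t[(b,b'),a]\;f_{t_1,b'}\otimes o_{t,a}, \tag{4}$$
and proceed symmetrically for a right child.

Let $O_t$ have columns $o_{t,a}$. Equation (4), together with (3) for $h=1$, gives the Gram matrices $O_t^\top O_t$ from the root downwards. Now $L_t$ is the column space of $F_tO_t^\top$. Over $\mathbb Q$, this equals the column space of $F_t(O_t^\top O_t)$. So $\dim L_t\le s+1$. Using $F_t^\top F_t$ to test independence, we obtain a basis expressed in the columns of $F_t$.

The leaf tables and the matrices $A_t$ have a common denominator of polynomial length. Each inner product above is a sum of $2^{\mathrm{poly}(s)}$ products, with at most two of their entries per vtree node. All these numbers, and the basis coefficients, thus have polynomial bit length, uniformly in $h$.

**The algorithm.** Set $H=H_0$, and visit the nodes with children before parents. At a leaf let $W=V_t$. At an internal node let $W=L_{t_0}\otimes L_{t_1}$. The current group preserves $W$, since the children have been processed. Also, $L_t\subseteq W$ and $\dim W\le(s+1)^2$.

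Let $b_1,b_2,\dots$ be the standard basis of $W$ at a leaf, and the product basis otherwise. Let $\Gamma$ be its Gram matrix. The matrix of $h\in H$ on $W$ is $\Gamma^{-1}(\langle b_i,hb_j\rangle)_{ij}$, and the coordinates of $u\in L_t$ are $\Gamma^{-1}(\langle b_i,u\rangle)_i$. By (3), both are computable in polynomial time. Apply Lemma 14 to replace $H$ by the stabiliser of $L_t$, and reduce the generating set using F1.

By property 1, no element that fixes $T$ is ever removed. By property 3, every remaining $h$ satisfies $hT=\lambda T$ for some scalar $\lambda$. Summing over all assignments gives $\lambda=1$. The final group is therefore the stabiliser of $T$. We make one call to Lemma 14 per node, each with $N=\mathrm{poly}(s)$, which gives the time bounds.

**Application to programs.** Take $T(c,y)=\mathbf 1[\beta(c)=y]$. At the leaf $t$ of concept $i$, we have $u\sim_iv$ exactly when every function in $L_t$ agrees on $u$ and $v$. This gives the classes.

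Restrict the domains to class representatives, using the same ones at tied positions. Let $H_0$ consist of all componentwise permutations that are equal on tied positions and fix every label value. Its orbits have at most $d$ points, and the stabiliser of $T$ in $H_0$ is $G$.

With one circuit per label, first intersect the relations $\sim_i$ obtained from the circuits. Then run the algorithm on each circuit in turn, starting from the group found so far. ∎

### A.6 Proofs of Corollaries 10 and 13

**Corollary 10.** By Proposition 3, there is no RS exactly when $G$ is trivial and all classes are singletons. F1 gives $|G|$ and uniform samples from $G$. This proves items 1 and 2.

For item 3, let $c'$ lie in the confusion set, so that $[c']$ and $[c^*]$ are in the same $G$-orbit. For $S\subseteq[k]$, let $O$ be the orbit of the tuple $[c']_S$. Then
$$p_{\mathcal A}(c_S=u\mid x)=\frac{\mathbf 1\big[[u]\in O\big]}{|O|\prod_{i\in S}|[u_i]|}.$$
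A stabiliser chain that begins with the entries of $[c']_S$ gives $|O|$ and decides membership in $O$. Conditionals are ratios of these marginals. ∎

**Corollary 13.** Each $\alpha_i$ sends the $i$-th marginal of $p^*$ to itself. That marginal is positive on $D_i$, so $\alpha_i$ is surjective, and hence a permutation. For permutations, the two preservation conditions say exactly that $\alpha$ fixes
$$T(c,y)=p^*(c)\,\mathbf 1[\beta(c)=y].$$
Two structured circuits on a common vtree can be multiplied in polynomial time (Vergari et al., 2021). Apply the general statement of Section A.5 to their product. ∎

### A.7 Proof of Theorem 11

We combine the balanced decomposition of PCs (Martens and Medabalimi, 2014) with linear codes, a standard source of compilation lower bounds (de Colnet and Mengel, 2020).

**The matrix.** Let $m=n/2$ and $b=\lceil\sqrt{n+3}\rceil$, and choose $M\in\mathbb F_2^{m\times n}$ uniformly. For a set $S$ of columns, put $e=\min(m,|S|)$. If $\operatorname{rank}M_S\le e-b$, then $M_S$ or its transpose annihilates a $b$-dimensional subspace of $\mathbb F_2^e$. There are at most $4\cdot2^{b(e-b)}$ such subspaces, and each is annihilated with probability at most $2^{-be}$. The event thus has probability at most $4\cdot2^{-b^2}\le2^{-n-1}$.

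Fix an $M$ for which this event occurs for no $S$. For $n/3\le|S|\le2n/3$, we get
$$\lambda(S):=\operatorname{rank}M_S+\operatorname{rank}M_{S^c}-\operatorname{rank}M\ge n/3-2b.$$
Set $R=2^{n/3-2b}$. Since $k=n+\ell$, this is $2^{k/3-O(\sqrt k)}$.

**The target.** An OBDD for the program only has to remember the address and a running parity, so it has polynomial size. The canonical mixture fixes the address and is uniform on the coset $V=z^*+\ker M$. Marginalising the address bits of $q$ increases neither its size nor the total variation distance. We may therefore compare a PC over $z$ with the uniform distribution $u$ on $V$.

Given $S$, partition $V$ according to $\sigma=M_Sz_S$. The possible values of $\sigma$ form a coset of the intersection of the column spaces of $M_S$ and $M_{S^c}$. So there are $2^{\lambda(S)}$ parts, all of equal size. Each part is a product $A_\sigma\times B_\sigma$. The sets $A_\sigma$ are pairwise disjoint, and so are the sets $B_\sigma$.

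**Decomposing the circuit.** From the output, follow a child with the most variables until reaching a gate with at most $2n/3$ variables. That gate has more than $n/3$ variables. The output equals this gate times a nonnegative function of the other variables, plus the output obtained by setting the gate to zero. Delete the gate, simplify, and repeat. This gives
$$q=\sum_{j=1}^{s'}\gamma_j\,q_j\otimes q'_j,\qquad s'\le s,\quad\gamma_j>0,\quad\sum_j\gamma_j=1,$$
where each term is a product of two distributions across a split $S_j$ with $n/3\le|S_j|\le2n/3$.

**The bound.** Consider one term and the partition of $V$ for its split. Using $\min(a,a')\le\sqrt{aa'}$ and Cauchy–Schwarz,
$$\sum_z\min\big(\gamma_j(q_j\otimes q_j')(z),u(z)\big)\le\sum_\sigma\sqrt{\gamma_j\,q_j(A_\sigma)\,q'_j(B_\sigma)\,2^{-\lambda(S_j)}}\le\sqrt{\gamma_j/R}.$$
The minimum is subadditive in its first argument, so
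$$1-\mathrm{TV}(q,u)=\sum_z\min(q(z),u(z))\le\sum_j\sqrt{\gamma_j/R}\le\sqrt{s/R}.$$

Finally, suppose that $q$ has support $V$. The support of each term is a product set inside $V$, so it lies in a single part $A_\sigma\times B_\sigma$. Each term then covers at most $|V|/R$ points, which forces $s\ge R$. ∎

### A.8 Proof of Proposition 12

**Part 1.** Given a graph, take two tied concepts that range over its vertices. Let $\beta(u,v)$ report whether $u$ and $v$ are equal, adjacent, or neither. This program has a polynomial-size structured circuit. No distinct values are interchangeable, and $G$ is the automorphism group of the graph. Two connected graphs are isomorphic exactly when some generator of the automorphism group of their disjoint union exchanges them.

**Part 2.** Let $\psi$ be a CNF formula with clauses $C_j$ over $z_1,\dots,z_n$. Let $\phi$ have the clauses $\neg z_0\vee C_j$ for all $j$ and $z_0\vee\neg z_i$ for all $i\ge1$. The zero vector satisfies $\phi$, and $\phi$ has another model exactly when $\psi$ is satisfiable. Repeat clauses until there are $2^\ell$ of them, written $\phi_a$ for $a\in\{0,1\}^\ell$.

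Use untied Boolean concepts $(b,a,z)$, where $b$ has $\ell+n+1=k/2$ bits. Define
$$\beta(b,a,z)=\begin{cases}(a,\phi_a(z))&\text{if }b=\mathbf 1,\\ \bot&\text{otherwise.}\end{cases}$$
Let the support omit exactly the vectors with $b=\mathbf 1$ and $z\ne\mathbf 0$. These make up at most a fraction $2^{-k/2}$ of $\mathcal C$. Both the program and the support have polynomial-size OBDDs.

Suppose $\alpha$ preserves $\beta$ on the support. The inputs $(\mathbf 1,a,\mathbf 0)$ force it to fix $b=\mathbf 1$, to fix every address, and to send $z=\mathbf 0$ to a model of $\phi$. Inputs with a single zero in $b$ then force it to be the identity on $b$. Conversely, every componentwise map with these properties preserves $\beta$ on the support.

The confusion set of $(\mathbf 1,a,\mathbf 0)$ is therefore $\{(\mathbf 1,a,z):z\models\phi\}$. It has more than one element exactly when $\psi$ is satisfiable. ∎
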